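\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{tikz}

\DeclareMathOperator{\Pt}{Point}
\DeclareMathOperator{\Ln}{Line}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\im}{Im}
\newcommand{\SB}{\mathit{SB}}
\newcommand{\apart}{\mathrel{\#}}
\newcommand{\sg}[1]{\overline{#1}}

\begin{document}

\title{A Case-Free Proof of the Steiner-Lehmus Theorem in Absolute Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kellison's constructive proof of the Steiner-Lehmus theorem refutes both strict inequalities between two segments and relies on the stability of congruence. We give a proof in which nothing is refuted and no cases are distinguished. It starts from a short list of axioms on reflections and order, with congruence defined by motions, and neither the axioms nor the proof contain negation, absurdity, or disjunction. The axioms hold in every Hilbert plane and in the plane over the constructive reals, and they do not intuitionistically imply that congruence is stable. Using classical logic, the same construction proves the theorem in every ordered metric plane, without the standardness and midpoint assumptions of Pambuccian, Struve, and Struve. We also show that Henderson's generalization of the theorem, which those authors expected to hold without standardness, fails in a non-standard plane.
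\end{abstract}

\maketitle

\section{Introduction}
According to the Steiner-Lehmus theorem, \emph{a triangle with two congruent internal angle bisectors is isosceles}. The familiar proofs suppose that one side is longer than the other and arrive at a contradiction. Whether this detour can be avoided has been debated at least since Sylvester~\cite{Sylvester}; see Conway and Ryba~\cite{ConwayRyba} and, recently, Grinberg and Orhon~\cite{GrinbergOrhon}. In the Euclidean plane one can factor a polynomial in the side lengths. That argument presupposes the parallel postulate and a theory of lengths, and so leaves open what happens when one works from the axioms of absolute geometry.

Three results describe what is known there. Pambuccian, Struve, and Struve~\cite{PSS} gave an indirect proof for \emph{ordered metric planes}, which they identify as the weakest absolute geometry in which the theorem can be expected to hold. Their proof covers Henderson's generalization, where the two bisectors are replaced by two cevians that meet on the third bisector. It requires that two particular segments have midpoints and that the plane be \emph{standard}: the altitude to a hypotenuse must have its foot on the hypotenuse. They remark that standardness is ``very likely not needed'' but is indispensable for their argument. (They also prove an order-free variant for all metric planes.) Next, Pambuccian~\cite{Pambuccian} showed by proof-theoretic means that the generalized theorem admits a direct proof in classical logic. Finally, Kellison~\cite{Kellison} gave an explicit, machine-checked proof from constructive axioms. In her system congruence is the negation of a positive relation, and is therefore stable. Her proof uses this to split into three cases, two of which end in contradiction.

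In this paper, we remove the cases, the contradictions, and the stability, and we remove standardness as well.
\begin{enumerate}[leftmargin=*]
\item We prove the Steiner-Lehmus theorem from axioms on reflections and order by a derivation that contains no negation, absurdity, or disjunction (Theorem~\ref{thm:SL}). Congruence here means that a motion carries one ordered pair of points to the other; in Hilbert planes this is the usual notion. There is no parallel postulate, no circle axiom, and no axiom for transporting segments or angles.
\item We verify the axioms in the plane over the constructive reals, and show that they do not intuitionistically imply the stability of congruence (Section~\ref{sec:model}).
\item Using classical logic, we prove the theorem in \emph{every} ordered metric plane, with no assumption of standardness or of midpoints (Theorem~\ref{thm:omp}). The expectation of~\cite{PSS} is thus correct for the original theorem. For Henderson's generalization it is false (Theorem~\ref{thm:henderson}).
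\end{enumerate}

The idea is shown in Figure~\ref{fig:SL}. Let $AD$ and $BE$ be congruent bisectors of the triangle $ABC$. Produce the base beyond $A$ by a copy of $CE$ and beyond $B$ by a copy of $CD$, to reach points $X$ and $Y$. We show that one reflection exchanges the two bisecting lines and also exchanges $X$ and $Y$. It therefore preserves the base line, and so it is a symmetry of the triangle.

\begin{figure}[h!]
\centering
\begin{tikzpicture}[scale=1.2,font=\small]
\coordinate (A) at (-1,0); \coordinate (B) at (1,0); \coordinate (C) at (0,2);
\coordinate (D) at (0.528,0.944); \coordinate (E) at (-0.528,0.944);
\coordinate (S) at (0,0.618);
\coordinate (C1) at (-1.528,-1.056); \coordinate (C2) at (1.528,-1.056);
\coordinate (X) at (-2.18,0); \coordinate (Y) at (2.18,0);
\draw[thick] (A)--(B)--(C)--cycle;
\draw (A)--(D) (B)--(E);
\draw[dashed] (X)--(A)--(C1) (Y)--(B)--(C2);
\draw[dotted,thick] (0,-1.1) node[right]{$n$} -- (0,2.3);
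\foreach \v in {A,B,C,D,E,S,C1,C2,X,Y} \fill (\v) circle (1pt);
\node[above left] at (A) {$A$}; \node[above right] at (B) {$B$};
\node[right] at (C) {$C$}; \node[right] at (D) {$D$}; \node[left] at (E) {$E$};
\node at (0.12,0.35) {$S$};
\node[left] at (C1) {$C_1$}; \node[right] at (C2) {$C_2$};
\node[left] at (X) {$X$}; \node[right] at (Y) {$Y$};
\end{tikzpicture}
\caption{The reflection in $n$ exchanges $C_1$ and $C_2$. Their images in the two bisectors are $X$ and $Y$.}
\label{fig:SL}
\end{figure}

The calculus of reflections that we use is due to Hjelmslev~\cite{Hjelmslev} and Bachmann~\cite{Bachmann,Bachmann2}. Section~\ref{sec:logic} fixes the notion of proof, and Sections~\ref{sec:relations} and~\ref{sec:axioms} give the primitives and axioms. The main proof is in Section~\ref{sec:SL}, and every auxiliary theorem it needs is derived from the axioms in Section~\ref{sec:aux}. Sections~\ref{sec:model} and~\ref{sec:omp} treat the models. Unlike that of~\cite{Kellison}, our proof has not been checked by machine. Our language also differs from hers, and we do not derive our axioms inside her system.

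\section{Positive Proof, Cases, and Stability}\label{sec:logic}
A proposition $\Phi$ is \emph{stable} if $\neg\neg\Phi\Rightarrow\Phi$. To prove a stable proposition constructively, one may distinguish finitely many cases and discard those that are absurd. An argument by trichotomy can therefore be constructively valid. We adopt a stricter standard, which excludes such arguments.

\begin{definition}[Case-free proof]
A formula is \emph{regular} if it has the form $\forall\vec x.\ \Phi\Rightarrow\exists\vec y.\ \Psi$, where $\Phi$ and $\Psi$ are finite conjunctions of atomic formulas other than absurdity. A \emph{case-free proof} of such a formula assumes $\Phi$ and derives an instance of $\Psi$ by steps of two kinds: applying the rules of equality, and applying a regular axiom to facts already obtained, with new names for any objects that it provides.
\end{definition}

Previously proved lemmas may be applied like axioms, since their proofs can be inserted in place. Every line of a case-free proof is a positive assertion about the given figure, and no supposition is ever made and later withdrawn. Such a proof is valid in classical, intuitionistic, and minimal logic alike. All proofs in Sections~\ref{sec:SL} and~\ref{sec:aux} are case-free.

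\section{Geometric Primitives and Relations}\label{sec:relations}
The objects of our theory are \emph{motions}, which form a group. A point is identified with the half-turn about it, and a line with the reflection in it. The product $\varphi\psi$ means $\varphi$ followed by $\psi$. We write $P^\varphi=\varphi^{-1}P\varphi$ for the image of $P$ under $\varphi$, and similarly for lines.

\subsection{Atomic Relations}
Besides equality there are four atomic relations. Two are $\Pt(\varphi)$ and $\Ln(\varphi)$. The relation $P\apart g$ says that the point $P$ lies apart from the line $g$, and $\SB(PQR)$ says that $Q$ lies strictly between $P$ and $R$. As in~\cite{Kellison}, apartness is a positive notion. Capital letters range over points, and lower-case Latin letters, together with $\alpha$ and $\beta$, range over lines.

\subsection{Defined Relations}
\begin{definition}[Incidence and perpendicularity]
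\[P\mid g \ :=\ Pg=gP, \qquad\qquad g\perp h\ :=\ \Pt(gh).\]
\end{definition}
Thus $P\mid g$ is the same as $P^g=P$ and as $g^P=g$. We write $P,Q\mid a,b$ when both points lie on both lines.

\begin{definition}[Out]
The points $P$ and $Q$ lie on one ray from $O$ if they have a common opposite:
\[\Out(O,P,Q)\ :=\ \exists Z.\ \SB(POZ)\wedge \SB(ZOQ).\]
\end{definition}

\begin{definition}[Congruence]\label{def:cong}
Two segments are congruent if a glide reflection carries the first to the second, endpoints in order:
\[\sg{PQ}\cong\sg{P'Q'}\ :=\ \exists g,O.\ P^{gO}=P'\ \wedge\ Q^{gO}=Q'.\]
\end{definition}
In a Hilbert plane this is ordinary congruence. Indeed, for congruent segments we may take for $O$ the midpoint of $P$ and $P'$, and for $g$ a line through $P$ that reflects $Q$ to $Q'^{\,O}$.

\begin{definition}[Cevian and bisector figures]\label{def:figure}
Points $A$, $B$, $C$, $D$, $E$ and lines $p,q,r,\alpha,\beta$ form a \emph{cevian figure} if
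\begin{gather*}
A,C\mid p,\qquad B,C\mid q,\qquad A,B\mid r,\qquad A\apart q,\\
\SB(CDB),\qquad \SB(CEA),\qquad A,D\mid\alpha,\qquad B,E\mid\beta.
\end{gather*}
They form a \emph{bisector figure} if, in addition, $\alpha$ reflects the ray $AC$ to the ray $AB$ and $\beta$ reflects the ray $BC$ to the ray $BA$:
\[p^\alpha=r=q^\beta,\qquad \Out(A,C^\alpha,B),\qquad \Out(B,C^\beta,A).\]
\end{definition}

Finally, when each of $\varphi,\psi,\chi$ is a point or a line, we put
\[[\varphi,\psi,\chi]\ :=\ (\varphi\psi\chi)^2=1.\]
Points and lines will have square $1$. This relation is therefore symmetric in its three arguments, and it says that conjugation by $\varphi$ inverts $\psi\chi$.

\section{Construction Postulates and Axioms}\label{sec:axioms}
Following~\cite{Kellison}, we separate the universal axioms from the construction postulates. All of them are regular, and free variables are universally quantified.

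\subsection{Universally Quantified Axioms}
The first six axioms concern motions. Axioms U1--U4 are, with small changes, among Bachmann's axioms for Hjelmslev groups~\cite{Bachmann2}.
\begin{enumerate}[label=U\arabic*.,leftmargin=2.6em]
\item The group laws hold, $P^2=g^2=1$, and the four atomic relations are preserved by conjugation.
\item $P\mid a,b,c\ \Rightarrow\ \Ln(abc)$.
\item $a,b,c\perp g\ \Rightarrow\ \Ln(abc)\ \wedge\ abc\perp g$.
\item $P\mid a,b\ \wedge\ a,b\perp g\ \Rightarrow\ a=b$.
\item $\SB(PQR)\ \wedge\ P,R\mid a,b\ \Rightarrow\ a=b\ \wedge\ Q\mid a$.
\item $P\mid a,b\ \wedge\ R\mid a\ \wedge\ R\apart b\ \wedge\ Q^a=Q^b\ \Rightarrow\ Q=P$.
\end{enumerate}
Axiom U6 says that a proper rotation fixes only its center. In particular, under its first three hypotheses, any point on both $a$ and $b$ equals $P$. The remaining axioms concern order and apartness.
\begin{enumerate}[label=U\arabic*.,leftmargin=2.6em,start=7]
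\item $\SB(PQR)\ \Rightarrow\ \SB(RQP)$.
\item $\SB(PQR)\ \wedge\ \SB(QRT)\ \Rightarrow\ \SB(PQT)$.
\item $\SB(POQ)\ \wedge\ \SB(QOR)\ \wedge\ \SB(ROT)\ \Rightarrow\ \SB(POT)$.
\item $P\apart g\ \wedge\ R\mid g\ \wedge\ \SB(PQR)\ \Rightarrow\ Q\apart g$.
\item $P\apart g\ \wedge\ P^M\mid g\ \Rightarrow\ M\apart g$.
\item $P\apart a\ \wedge\ R,T\mid a\ \wedge\ \SB(RQT)\ \wedge\ P,Q\mid b\ \Rightarrow\ R\apart b$.
\end{enumerate}

\subsection{Construction Postulates}
\begin{enumerate}[label=C\arabic*.,leftmargin=2.6em]
\item (Points) $\exists a,b.\ P=ab$.
\item (Perpendiculars) $\exists k.\ P\mid k\ \wedge\ k\perp g$.
\item (Inner Pasch) $A\apart q\ \wedge\ B,C\mid q\ \wedge\ \SB(CDB)\ \wedge\ \SB(CEA)$\\ $\Rightarrow\ \exists S.\ \SB(ASD)\ \wedge\ \SB(BSE)$.
\end{enumerate}
We call the line of C2 the perpendicular from $P$ to $g$.

Two immediate consequences will be used without comment. First, if $g\perp h$, then $(gh)^2=1$, so $gh=hg$ is a point on both lines and $h\perp g$. Second, if $P\mid g$, then $gP=Pg$ is a line through $P$ perpendicular to $g$. To see this, write $P=ab$. Then $P\mid a,b$ because $P^2=1$, so $Pg=abg$ is a line by U2, and $(Pg)g=P$.

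\section{The Steiner-Lehmus Theorem}\label{sec:SL}
We begin with a property of any two congruent cevians. The point $C_1$ below is obtained by producing $CA$ by a copy of $CE$, and $C_2$ by producing $CB$ by a copy of $CD$. The lemma is a relative of Hessenberg's counterpairing theorem (see~\cite[\S4]{Bachmann}).

\begin{lemma}[Congruent cevians]\label{lem:cevians}
In a cevian figure with $\sg{AD}\cong\sg{EB}$, there are a line $n$ and points $C_1\mid p$ and $C_2\mid q$ such that
\begin{equation}\label{eq:key}
\alpha^n=\beta,\qquad C_1^{\,n}=C_2,\qquad \SB(C_1AC),\qquad \SB(C_2BC).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi=gO$ satisfy $A^\varphi=E$ and $D^\varphi=B$, and let $S$ be given by C3. By U5 we have $E\mid p$, $D\mid q$, and $S\mid\alpha,\beta$. Since $B$ and $E$ lie on both $\alpha^\varphi$ and $\beta$, U5 also gives $\alpha^\varphi=\beta$.

\emph{Construction.} Apply Lemma~\ref{lem:glide} to $\varphi$ and the points $A,D,S$. We obtain a line $h$, points $U,V,M$ on $h$, and lines $f,f',n$ perpendicular to $h$, with
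\[\varphi=fU=f'V=nM,\qquad A\mid f,\quad D\mid f',\quad S\mid n.\]
Put $W=M^n$, so that $\varphi=Wn$. Now $A^U=E$ and $D^V=B$, so Lemma~\ref{lem:mid} gives $U\mid p$ and $V\mid q$. The point $S^W=S^{nW}=S^{\varphi^{-1}}$ lies on $\beta^{\varphi^{-1}}=\alpha$, so the same lemma gives $W\mid\alpha$. Hence
\[\beta=\alpha^{Wn}=\alpha^n.\]

Put $C_1=C^U$ and $C_2=C^V$; these lie on $p$ and $q$, respectively. Conjugating $\SB(CEA)$ by $U$ gives $\SB(C_1AE)$, and U7 and U8 then give $\SB(C_1AC)$. Conjugating $\SB(CDB)$ by $V$ gives $\SB(C_2BC)$ in the same way. It remains to show that $C_1^{\,n}=C_2$.

\emph{Apartness.} From $A\apart q$ and $\SB(CDB)$ we get $C\apart\alpha$ by U12. Then $E\apart\alpha$ by U10, and since $E^U=A$, we get $U\apart\alpha$ by U11.

\emph{A pencil of lines.} Consider the lines
\[u=pU,\quad v=qV,\quad w=\alpha W,\quad j=\alpha fp,\quad j'=\alpha f'q.\]
The last two are lines by U2, and $A\mid j$. The three expressions for $\varphi$ give
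\[\alpha\varphi=ju=j'v=wn.\]
Thus $juv=j'$ and $wju=n$, whence $[j,u,v]$ and $[j,u,w]$. Apply Theorem~\ref{thm:trans} with
\[(P,a,l_1,Q_1,l_2,Q_2,b_3)=(A,j,p,U,\alpha,W,v)\]
to obtain $[j,w,v]$. So $w$ inverts both $uj$ and $jv$, and
\[w(uv)w=w(uj)w\cdot w(jv)w=ju\cdot vj=vu,\]
where the last step is $[j,u,v]$. Each of $w$, $j$, and $u$ therefore inverts $uv$, and so does their product $n$. That is, $[u,n,v]$.

\emph{Conclusion.} By Lemma~\ref{lem:perp}(i), $m=UnV$ is a line. Since $unv=pmq$, we have $[p,q,m]$. Now $C\mid p,q$, $A\mid p$, and $A\apart q$, so Lemma~\ref{lem:converse} gives $C\mid m$. The equation $C^{UnV}=C$ says that $C_1^{\,n}=C_2$.
\end{proof}

The hypothesis that the cevians are bisectors enters only in the next step.

\begin{lemma}[Unfolding]\label{lem:unfold}
In a bisector figure, suppose that a line $n$ and points $C_1\mid p$ and $C_2\mid q$ satisfy~\eqref{eq:key}. Then $C\mid n$ and $A^n=B$.
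\end{lemma}

\begin{proof}
The points $X=C_1^{\,\alpha}$ and $Y=C_2^{\,\beta}$ lie on $r$. Conjugating $\SB(C_1AC)$ by $\alpha$ gives $\SB(XAC^\alpha)$. Together with $\Out(A,C^\alpha,B)$ and U9, this gives $\SB(XAB)$. In the same way $\SB(YBA)$, and then $\SB(XAY)$ by U7 and U8.

From $\alpha^n=\beta$ we have $\alpha n=n\beta$, so
\[X^n=C_1^{\,n\beta}=C_2^{\,\beta}=Y\qquad\text{and}\qquad Y^n=X.\]
Hence $X,Y\mid r,r^n$, and $r^n=r$ by U5. It follows that
\[p^n=r^{\alpha n}=r^{n\beta}=r^\beta=q\qquad\text{and}\qquad q^n=p.\]
Thus $C^n\mid p,q$ and $A^n\mid r,q$. Since $A\mid p,r$ and $A\apart q$, two applications of U6 give $C^n=C$ and $A^n=B$.
\end{proof}

\begin{theorem}[Steiner-Lehmus]\label{thm:SL}
The following has a case-free proof from U1--U12 and C1--C3. In a bisector figure with $\sg{AD}\cong\sg{EB}$, there is a line $n$ through $C$ with $A^n=B$. In particular, $\sg{CA}\cong\sg{CB}$.
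\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:cevians} and~\ref{lem:unfold}. For the last assertion, $n=(nC)C$ is a line followed by a point, as Definition~\ref{def:cong} requires.
\end{proof}

Conway and Ryba~\cite{ConwayRyba} explain why chasing equalities cannot by itself prove the theorem. Our proof does use order, decisively in the statement $\SB(XAY)$. For a Euclidean triangle with side lengths $a,b,c$ opposite $A,B,C$, we have $|XY|=c+\frac{ab}{a+c}+\frac{ab}{b+c}$, and the well-known factorization reads
\[|AD|^2-|BE|^2=\frac{c(a+b+c)}{(a+c)(b+c)}\cdot|XY|\cdot(b-a).\]
The segment $XY$ is thus a geometric form of the factor that is cancelled in the algebraic proof, and it is available without the parallel postulate.

\section{Essential Auxiliary Theorems}\label{sec:aux}
The results in this section belong to the classical theory of Hjelmslev and Bachmann~\cite[\S\S3--4]{Bachmann}, and the proofs follow their methods. We give the proofs in full, because a case distinction hidden in any of them would invalidate Theorem~\ref{thm:SL}. None of them depends on Section~\ref{sec:SL}.

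\begin{lemma}[Common perpendicular]\label{lem:perp}
Let $P\mid k$ and $k\perp f$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $Q\mid k$, then $PfQ$ is a line, and so $[P,f,Q]$.
\item If $[P,f,Q]$, then $Q\mid k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $PfQ=(Pk)f(kQ)$, a product of three perpendiculars to $k$. Apply U3.

(ii) Let $c$ be the perpendicular from $Q$ to $k$, and let $c'=cQ$. By U3, $(kP)fc$ is a line perpendicular to $k$, so $G=Pfc$ is a point on $k$. Since $Gc'=PfQ$ has square $1$, we have $G\mid c'$. Both $k$ and $c'$ pass through $G$ and are perpendicular to $c$. By U4, $k=c'$, and so $Q\mid k$.
\end{proof}

\begin{lemma}[Midpoint]\label{lem:mid}
If $P\mid g$ and $P^M\mid g$, then $M\mid g$.
\end{lemma}

\begin{proof}
Let $k$ be the perpendicular from $M$ to $g$. Both $g$ and $g^M$ pass through $P^M$ and are perpendicular to $k=k^M$. By U4, $g^M=g$.
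\end{proof}

\begin{lemma}[Axis of a glide reflection]\label{lem:glide}
Let $h$ be the perpendicular from $O$ to $g$. For every point $P$ there are a line $f$ and a point $M$ with $P\mid f$, $f\perp h$, $M\mid h$, and $gO=fM$.
\end{lemma}

\begin{proof}
Let $f$ be the perpendicular from $P$ to $h$. By U3, $fg(Oh)$ is a line perpendicular to $h$. Hence $M=fgO$ is a point on $h$.
\end{proof}

\begin{lemma}[Converse of three reflections]\label{lem:converse}
If $P\mid a,b$, $R\mid a$, $R\apart b$, and $[a,b,c]$, then $P\mid c$.
\end{lemma}

\begin{proof}
Let $k$ be the perpendicular from $P$ to $c$, and let $F=kc$. By U2, $g=abk$ is a line. Since $gF=abc$ has square $1$, the point $F$ commutes with $g$. It also commutes with $k$, and hence with $gk=ab$. So $F^a=F^b$, and U6 gives $F=P$. Thus $P\mid c$.
\end{proof}

The next result is a positive form of Bachmann's transitivity theorem.

\begin{theorem}[Transitivity]\label{thm:trans}
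Let $P\mid a,l_1,l_2$, let $Q_1\mid l_1$ and $Q_2\mid l_2$, and suppose that $Q_1\apart l_2$. Put $b_1=l_1Q_1$ and $b_2=l_2Q_2$. If $b_3$ is a line with $[a,b_1,b_2]$ and $[a,b_1,b_3]$, then $[a,b_2,b_3]$.
\end{theorem}

\begin{proof}
Let $l_3$ be the perpendicular from $P$ to $b_3$, and let $Q_3=l_3b_3$. For $i<j$, U2 shows that $f_{ij}=l_ial_j=l_jal_i$ is a line through $P$, and
\begin{equation}\label{eq:lot}
b_i\,a\,b_j=Q_i\,f_{ij}\,Q_j.
\end{equation}
Let $k_{12}$ and $k_{13}$ be the perpendiculars from $Q_1$ to $f_{12}$ and $f_{13}$, and let $k_{23}$ be the perpendicular from $Q_3$ to $f_{23}$. Let $F_{ij}=k_{ij}f_{ij}$ be their feet. By the hypotheses, \eqref{eq:lot}, and Lemma~\ref{lem:perp}(ii), we have $Q_2\mid k_{12}$ and $Q_3\mid k_{13}$.

By U2, $g=f_{12}l_1f_{13}=l_1af_{23}$ is a line. Using $f_{1j}l_1a=l_j$, we compute
\begin{align*}
F_{12}\,g\,F_{13}&=k_{12}\,l_1\,k_{13},\\
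F_{13}\,g\,F_{23}&=k_{13}\,l_3\,k_{23},\\
F_{12}\,g\,F_{23}&=k_{12}\,l_2\,k_{23}.
\end{align*}
The first right-hand side is a product of lines through $Q_1$, and the second is a product of lines through $Q_3$. Both are lines by U2. By Lemma~\ref{lem:perp}(ii), $F_{12}$ and $F_{23}$ lie on the perpendicular from $F_{13}$ to $g$. Lemma~\ref{lem:perp}(i) and the third identity now give $[k_{12},l_2,k_{23}]$.

We have $Q_2\mid k_{12},l_2$, $Q_1\mid k_{12}$, and $Q_1\apart l_2$. So $Q_2\mid k_{23}$ by Lemma~\ref{lem:converse}. Finally, Lemma~\ref{lem:perp}(i) gives $[Q_2,f_{23},Q_3]$, which by~\eqref{eq:lot} is $[b_2,a,b_3]$.
\end{proof}

\section{Models on the Constructive Reals and Other Rings}\label{sec:model}
One might suspect that an axiom such as U6 conceals an indirect argument. To address this, we verify all the axioms by plain computation in a class of models that includes the plane over the constructive reals, which is the model used in~\cite{Kellison}.

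\begin{definition}[Ring with positivity]
A \emph{ring with positivity} is a commutative unital ring $\Lambda$ with a set of \emph{positive} elements such that sums and products of positive elements are positive, positive elements are invertible, and $x^2+y^2$ is positive whenever $x$ is invertible.
\end{definition}

In such a ring $1$ and $2$ are positive, and so is the inverse $x^{-1}=x(x^{-1})^2$ of a positive element. An element of $\Lambda[i]$ is invertible if its imaginary part is. The constructive reals are an example.

The plane $\Pi(\Lambda)$ has as its motions the maps $z\mapsto\omega z+c$ and $z\mapsto\omega\bar z+c$ of $\Lambda[i]$ with $\omega\bar\omega=1$. Its points are the maps $z\mapsto 2P-z$, which we identify with the elements $P\in\Lambda[i]$. Its lines are the maps $z\mapsto O+(d/\bar d)(\bar z-\bar O)$ with $d$ invertible. We let $P\apart g$ mean that $P-P^g$ is invertible. We let $\SB(PQR)$ mean that $Q-P$ is invertible and $R-Q=\lambda(Q-P)$ for some positive $\lambda$.

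\begin{theorem}\label{thm:model}
For every ring with positivity, $\Pi(\Lambda)$ satisfies U1--U12 and C1--C3. In a cevian figure, $\sg{AD}\cong\sg{EB}$ holds whenever the two segments have the same squared length.
\end{theorem}

\begin{proof}
The relations are preserved by motions, which gives U1. They are also preserved by the substitutions $z\mapsto(z-O)/d$. So we may take any one line to be the real axis $z\mapsto\bar z$ and any one point on it to be $0$. A point is apart from the real axis exactly when its imaginary part is invertible.

\emph{U2, C1.} The product of the lines through $0$ with parameters $d_1,d_2,d_3$ is the line through $0$ with parameter $d_1\bar d_2d_3$. The point $0$ is the product of $z\mapsto\bar z$ and $z\mapsto-\bar z$.

\emph{U3, U4, C2.} The perpendiculars to the real axis are the maps $z\mapsto c-\bar z$ with $c\in\Lambda$. A product of three such maps is another, and such a map fixes $P$ exactly when $c=P+\bar P$.

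\emph{U5.} The element $R-P=(1+\lambda)(Q-P)$ is invertible. A line through $P$ and $R$ has $\omega=(R-P)/(\bar R-\bar P)$, so it is unique, and it fixes $Q$.

\emph{U6.} Take $P=0$, let $b$ be the real axis, and let $a$ be $z\mapsto\omega\bar z$. Then $(\omega-1)\bar R=R-\bar R$ is invertible, so $\omega-1$ is invertible. The hypothesis $(\omega-1)\bar Q=0$ gives $Q=0$.

\emph{U7--U9.} If the hypotheses have ratios $\lambda,\mu,\nu$ in order, the conclusions have ratios $\lambda^{-1}$, $\lambda(1+\mu)$, and $\lambda\mu\nu$, respectively.

\emph{U10, U11.} With $g$ the real axis, $\im Q=\lambda(1+\lambda)^{-1}\im P$ and $\im M=\frac12\im P$.

\emph{U12.} Take $a$ to be the real axis and $Q=0$. Then $R\in\Lambda$, $\im P$, and $P$ are invertible, and so is $R-R^b=R(\bar P-P)/\bar P$.

\emph{C3.} Take $q$ to be the real axis and $C=0$. Then $B\in\Lambda$ and $\im A$ are invertible. Moreover $D=tB$ and $E=sA$, where $s,t,1-s,1-t$ are positive. The element $\delta=1-st=(1-s)+s(1-t)$ is positive, and we put
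\[S=\frac{s(1-t)A+(1-s)D}{\delta}=\frac{t(1-s)B+(1-t)E}{\delta}.\]
In each expression the weights are positive and sum to $1$. The differences $e_1=D-A$ and $e_2=B-E$ have invertible imaginary parts. Hence $\SB(ASD)$ and $\SB(BSE)$.

\emph{Congruence.} Keep these coordinates, suppose that $e_1\bar e_1=e_2\bar e_2$, and put $d=e_1+e_2$. Since $\im(d\bar e_1)=\delta B\im A$, the element $d$ is invertible. Also $d\bar e_1=e_2\bar d$. The line $g$ through $A$ with parameter $id$ therefore sends $D$ to $A-e_2$. With $O=(A+E)/2$, the motion $gO$ sends $A$ to $E$ and $D$ to $B$.
\end{proof}

\begin{corollary}\label{cor:unstable}
The stability of congruence is not an intuitionistic consequence of U1--U12 and C1--C3.
\end{corollary}

\begin{proof}
Let $\Lambda=\mathbb{Q}[\varepsilon]/(\varepsilon^2)$, and call $x+y\varepsilon$ positive when $x>0$. Setting $\varepsilon=0$ gives a homomorphism $\Pi(\Lambda)\to\Pi(\mathbb{Q})$, which we regard as a Kripke model with two nodes. The axioms are regular and true at both nodes, so they are forced. The segments from $0$ to $1$ and from $0$ to $1+\varepsilon$ become congruent at the upper node, so the root forces the double negation of their congruence. They are not congruent at the root, where their squared lengths are $1$ and $1+2\varepsilon$.
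\end{proof}

Over this ring, refuting both strict inequalities between $CA$ and $CB$ shows only that they agree modulo $\varepsilon$. Theorem~\ref{thm:SL} shows that they agree exactly.

\section{Ordered Metric Planes}\label{sec:omp}
In this section we use classical logic. An \emph{ordered metric plane} is a model of the lower-dimension axiom and axioms A1--A11 of~\cite[\S2]{PSS}. Its primitives are strict betweenness and a congruence relation, which we write as $\equiv$. Every Hilbert plane is an example. By a theorem of S\"orensen~\cite{Sorensen}, these structures are non-elliptic metric planes in the sense of Bachmann, with an order satisfying Pasch's axiom.

Reading $P\apart g$ as ``$P$ is not on $g$,'' all our axioms hold in such a plane. Axioms U1--U5, C1, and C2 are basic properties of its reflections~\cite{Bachmann,PSS}, and U7--U12 and C3 are elementary facts of incidence and order. For U6, suppose that $Q\ne P$. If $Q^a=Q$, then $a$ and $b$ both join $P$ to $Q$. Otherwise both are perpendiculars from $P$ to the line joining $Q$ and $Q^a$. Either way $a=b$, contrary to hypothesis.

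Theorem~\ref{thm:SL} therefore applies. However, segments in these planes need not have midpoints, and $\equiv$ need not be realized by a motion. To cover $\equiv$, we reprove~\eqref{eq:key} using the following known facts. For M1--M3 see~\cite[\S\S2--3]{PSS} and~\cite{Sorensen}, where M3 is part of axiom A8 of~\cite{PSS}. For M4 see~\cite[\S\S6, 13, 19]{Bachmann}.
\begin{enumerate}[label=M\arabic*.,leftmargin=2.4em]
\item Motions preserve betweenness, and carry each segment to a congruent one. A line has two sides, which its reflection exchanges, and the crossbar theorem holds. If $P\neq M$, then $\SB(PMP^M)$.
\item The relation $\equiv$ is an equivalence relation on unordered pairs, and the null segments form one class. If $\sg{PQ}\equiv\sg{PR}$, then $Q^g=R$ for some line $g$ through $P$. If these three points are also collinear, then $R=Q$ or $R=Q^P$.
\item If $P,Q,R$ are distinct and collinear and $\sg{PQ}\equiv\sg{P'Q'}$, then there is an $R'$ such that $P',Q',R'$ are distinct and collinear, $\sg{PR}\equiv\sg{P'R'}$, and $\sg{QR}\equiv\sg{Q'R'}$.
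\item Suppose that the plane contains a rectangle, that is, two distinct lines with two distinct common perpendiculars. Then it embeds, together with its reflections, in the affine plane $K^2$ with an anisotropic quadratic form, for some field $K$ of characteristic other than $2$.
\end{enumerate}

\subsection{Translations Along a Line}
By U3, a product $PQR$ of three points of a line $\ell$ is a point of $\ell$, and so it equals $RQP$. Once an origin $O$ is chosen, the points of $\ell$ form an abelian group under $P+Q=POQ$, in which $PQR=P-Q+R$ and $P^Q=2Q-P$. By M1 this group has no element of order two. The motions $PQ$ and $P'Q'$ are equal exactly when $Q-P=Q'-P'$.

\begin{lemma}[Sliding]\label{lem:slide}
Let $P,Q,P',Q'$ lie on $\ell$, with $P\neq Q$ and $PQ=P'Q'$. Then $\sg{PQ}\equiv\sg{P'Q'}$, and the pairs $(P,Q)$ and $(P',Q')$ have the same direction on $\ell$.
\end{lemma}

\begin{proof}
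We may assume that $P\ne P'$.

\emph{Congruence.} Use additive notation with $P=0$, $Q=t$, and $P'=x$, writing segments as pairs. By M3 applied to $(0,x)\equiv(x,0)$, every $c$ on $\ell$ has a partner $c^*$ on $\ell$ with
\[(0,c)\equiv(x,c^*)\qquad\text{and}\qquad(x,c)\equiv(0,c^*);\]
the points $0$ and $x$ are partners of each other. Write $t^*=x+s$, so that $(0,t)\equiv(x,x+s)$. By M2 it suffices to show that $s=\pm t$.

Applying M3 to $0,t,2t$ gives $y\neq x$ with $(0,2t)\equiv(x,y)$ and $(x+s,y)\equiv(t,2t)\equiv(x+s,x)$. So $y=x+2s$ by M2. Now let $c=2\eta t$ with $\eta=\pm1$. Then $(x,c^*)\equiv(0,2t)\equiv(x,x+2s)$, so $c^*=x\pm2s$. The half-turn about $\eta t$ shows that $(0,c^*)\equiv(x,c)\equiv(0,c-x)$, so $c^*=\pm(c-x)$. Comparing these, we find that $s=\pm t$ or $s=\pm(\eta t-x)$. If the second alternative held for both values of $\eta$, then $t-x=\pm(t+x)$, forcing $x=0$ or $t=0$. Hence $s=\pm t$.

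\emph{Direction.} Let $\tau=PQ=P'Q'$, choose $T$ off $\ell$, and let $g$ join $P$ and $T$. The lines $g$ and $g^\tau=g^Q$ are distinct and have a common perpendicular through $Q$, so they are disjoint. The second contains $T^\tau$ and $P^Q$. By M1, $T^\tau$ lies on the same side of $g$ as $Q$. Likewise, it lies on the same side of the line $P'T$ as $Q'$. If the two pairs had opposite directions, then $T^\tau$ would be interior to the angle $PTP'$ or to its vertical angle. By the crossbar theorem, the line $k$ joining $T$ and $T^\tau$ would meet $\ell$.

However, let $o$ be the perpendicular from $T$ to $\ell$. By U3, $m=o\tau=o(P\ell)(\ell Q)$ is a line perpendicular to $\ell$, and $T^m=T^\tau\neq T$. So $m$ is a common perpendicular of the distinct lines $k$ and $\ell$, and they do not meet.
\end{proof}

\subsection{The Theorem Without Standardness}

\begin{theorem}\label{thm:omp}
In any ordered metric plane, let $A,B,C$ be non-collinear points, and let $\SB(CDB)$ and $\SB(CEA)$. Suppose that the reflection in the line $AD$ exchanges the lines $AB$ and $AC$, and that the reflection in the line $BE$ exchanges the lines $BA$ and $BC$. If $\sg{AD}\equiv\sg{BE}$, then $\sg{CA}\equiv\sg{CB}$.
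\end{theorem}

\begin{proof}
Name the lines as in Definition~\ref{def:figure}. Both $B$ and $C^\alpha$ lie on $r$, on the side of $\alpha$ opposite to $C$, so $\Out(A,C^\alpha,B)$. Similarly $\Out(B,C^\beta,A)$, and we have a bisector figure. By Lemma~\ref{lem:unfold}, it suffices to establish~\eqref{eq:key}.

Take the points $C_1=ACE$ on $p$ and $C_2=BCD$ on $q$. As motions, $AC_1=CE$ and $BC_2=CD$, so Lemma~\ref{lem:slide} gives $\SB(C_1AC)$ and $\SB(C_2BC)$.

Let $S$ be the common point of the distinct lines $\alpha$ and $\beta$, and consider the points $D_1=SAD$ on $\alpha$ and $E_1=SBE$ on $\beta$. By Lemma~\ref{lem:slide},
\[\sg{SD_1}\equiv\sg{AD}\equiv\sg{BE}\equiv\sg{SE_1}.\]
By M2, some line $n$ through $S$ exchanges $D_1$ and $E_1$. Hence $\alpha^n=\beta$, and the motion $\tau=AD=SD_1$ satisfies $\tau^n=BE$. It remains to show that $C_1^{\,n}=C_2$.

\emph{Suppose that there is no rectangle.} We have
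\begin{equation}\label{eq:C2}
\tau^nC_1\tau=BE\cdot ECA\cdot AD=C_2.
\end{equation}
Since $C_2^{\,2}=1$, it follows that $(\tau\tau^nC_1)^2=1$. Let $P=\tau S$, a point of $\alpha$ other than $S$, and let $m=Sn$. Then $\tau n=Pm$ and $\tau\tau^n=PP^m$. The point $P^m$ lies on $\alpha^m=\beta$, so it differs from $P$, and the line $k$ joining $P$ and $P^m$ is perpendicular to $m$.

Let $c$ be the perpendicular from $C_1$ to $k$, and let $c'=cC_1$. By U3, $d=PP^mc$ is a line perpendicular to $k$. It differs from $c$ and so does not meet $c$; in particular $d\neq c'$. Since $dc'=\tau\tau^nC_1$ has square $1$, we get $d\perp c'$. Thus $k$ and $c'$ are common perpendiculars of $c$ and $d$. As there is no rectangle, $k=c'$, and $C_1\mid k$. By Lemma~\ref{lem:perp}(i), $PmC_1=\tau nC_1$ has square $1$. This can be rewritten as $\tau^nC_1\tau=C_1^{\,n}$, and~\eqref{eq:C2} gives $C_1^{\,n}=C_2$.

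\emph{Suppose that there is a rectangle.} Use the coordinates of M4 with origin $S$, in which the point $PQR$ is $P-Q+R$. The vectors $e_1=A-D$ and $e_2=B-E$ form a basis, and the linear map $n$ exchanges them because $(AD)^n=BE$. Write
\begin{gather*}
A=ae_1,\qquad D=(a-1)e_1,\qquad B=be_2,\qquad E=(b-1)e_2,
\end{gather*}
and $C=xe_1+ye_2$, with $a,b,x,y\in K$. Since $C$ lies on $p$ and $q$,
\[(b-1)x+ay=a(b-1),\qquad bx+(a-1)y=(a-1)b.\]
Subtracting gives $a-x=b-y$. Calling this value $\lambda$, we have $C_1=\lambda e_1+(\lambda-1)e_2$ and $C_2=(\lambda-1)e_1+\lambda e_2$. These points are exchanged by $n$.
\end{proof}

\subsection{Henderson's Generalization}
Theorem~\ref{thm:omp} does not extend to arbitrary cevians that meet on the third bisector.

\begin{theorem}\label{thm:henderson}
There is an ordered metric plane, in which every segment has a midpoint, containing a scalene triangle with two congruent internal cevians that meet on the internal bisector of the third angle. In particular, statement (3.1) of~\cite{PSS} does not follow from the axioms of ordered metric planes.
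\end{theorem}

\begin{proof}
We use the non-standard ordered metric plane described in~\cite[\S2]{PSS}. It is $\mathbb{Q}^2$ with the usual betweenness, and two segments are congruent when the form $N(x,y)=x^2-2y^2$ takes the same value on their difference vectors. Put
\begin{align*}
C&=(0,0), & E&=(153,119), & A&=9E=(1377,1071),\\
S&=(0,119), & B&=(-153,119), & D&=\tfrac{9}{17}B=(-81,63).
\end{align*}
Then $\SB(CEA)$ and $\SB(CDB)$. The point $S$ is the midpoint of $B$ and $E$, and $S=D+\frac1{18}(A-D)$, so the cevians cross at $S$. The reflection $(x,y)\mapsto(-x,y)$ fixes $C$ and $S$ and exchanges the rays $CA$ and $CB$. The cevians are congruent, because
\[N(A-D)=1458^2-2\cdot1008^2=93636=306^2=N(B-E).\]
On the other hand, $N(B)=-4913$, $N(A)=-81\cdot4913$, and $N(A-B)=528292$ are all different. In the notation of~\cite[(3.1)]{PSS}, take $(a,b,c,m,n,s,d)=(C,B,A,E,D,S,E)$.
\end{proof}

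\section{Conclusion}
We have derived the Steiner-Lehmus theorem from regular axioms for absolute geometry by a single chain of positive assertions. The stability of congruence, on which the proof in~\cite{Kellison} rests, is neither used nor available. Its place is taken by two observations: a reflection exchanges the ends of a segment that contains the base, and such a segment lies on only one line.

Classically, the same observations prove the theorem in every ordered metric plane. They also separate it from Henderson's generalization, which holds in the standard planes under the hypotheses of~\cite{PSS} and fails in a non-standard one. The proofs of Sections~\ref{sec:SL} and~\ref{sec:aux} consist of group identities and applications of the listed axioms, and checking them in a proof assistant would be a natural next step.

\end{document}
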